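# CONVERSE THEOREMS FOR NONLINEAR DECONVOLUTION: WHEN CAN A STABLE METHOD OUTPERFORM A FILTER?

Claude

*Autonomous unpublished manuscript*

Filter-type deconvolution methods, such as mollification, reach the rate belonging to smoothness $u$ only on the Besov–Nikolskiĭ space $B^u_{2,\infty}$. We determine how far this limitation extends to arbitrary nonlinear methods with the same instability index, that is, the same Lipschitz constant in $L^2$. If the characteristic function of the error has modulus of order $(1+|\xi|)^{-a}$ and $u+a<1$, every such method misses the rate at almost every translate of every square-integrable density outside $B^u_{2,\infty}$. This threshold is sharp, and it is exactly the condition under which one translation equivariant method has a largest maxiset. For methods that must recover mixtures of $m$ translates uniformly, the threshold becomes $2m-1$, and we identify the maximal space above it. Under power-type or exponential decay, a generic Sobolev background removes any such gain over filters if $u\le 1$, which is again sharp, and a generic location mixture does so for every $u$. Under exponential decay and a moment condition on the error, these two converse results hold for all estimators, with no stability requirement. Finally, for any error density and a sufficiently large index, the best possible output of an equivariant method is a mollification of the true density.

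## 1. INTRODUCTION

Recovering a density from observations with additive errors requires a compromise between accuracy and stability. The optimal rates over smoothness classes have long been known (see Fan, 1991). A finer question is on which densities a given method attains a given rate. This set is called the *maxiset* of the method, and results that deduce smoothness from a rate are called *converse theorems*.

For linear methods, the answer is typically a Besov–Nikolskiĭ space. This was shown by Kerkyacharian and Picard (1993) for density estimation and by Hohage and Weidling (2017) for spectral regularization (see also Neubauer, 1997; Albani et al., 2016). Hohage, Maréchal, Simar, and Vanhems (2024), henceforth HMSV, proved it for deconvolution by mollification. They also proposed to compare methods at equal values of an *instability index*, the factor by which data errors can be amplified. They point out that variational methods can accommodate constraints such as positivity. The reconstruction is then nonlinear, and their analysis no longer applies.

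The converse theorems that we know for nonlinear methods depend on the form of the method. They concern thresholding (Kerkyacharian and Picard, 2000) or variational regularization with a given penalty (Hohage and Miller, 2019; Miller, 2021; Miller and Hohage, 2021). Lipschitz constants of nonlinear reconstructions, and their conflict with accuracy, have been studied by del Aguila Pla, Neumayer, and Unser (2023) and Gottschling et al. (2025). These works leave open whether Besov–Nikolskiĭ smoothness is a requirement of linear filters or of stable deconvolution itself.

In this paper, we answer this question for errors whose characteristic function has no zeros and decays at a power-type or exponential rate. A method is any family of Lipschitz maps in $L^2$, and its index is its Lipschitz constant. Let $f$ be a square-integrable density outside $B^u_{2,\infty}$. The table shows when some method can attain the rate that filters attain on $B^u_{2,\infty}$.

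| The rate is required | Power-type decay of order $a$ | Exponential decay |
|---|---|---|
| at a set of translates of $f$ of positive measure | possible for some $f$ iff $u+a\ge1$ | possible for some $f$ |
| uniformly over mixtures of $m$ translates of $f$ | possible for some $f$ iff $u+a\ge 2m-1$ | possible for some $f$ |
| at each translate of $f$ averaged with each $H^u$ density | possible for some $f$ iff $u>1$ | possible for some $f$ iff $u>1$ |
| at each location mixture of $f$ | impossible | impossible |

In the first two rows, we identify the densities concerned, except at the threshold itself, where we obtain a sharp logarithmic bound. The methods that establish possibility are tailored to $f$ and are not constructive. Their purpose is to show that the converse theorems cannot be improved.

Several ingredients have a history. That a translation equivariant contraction does not increase moduli of continuity is a standard device for conservation laws (see Crandall and Tartar, 1980). Kirszbraun's theorem was used to build stable decoders by Cohen et al. (2022). The exponent $2m-1$ is familiar from finite mixtures and super-resolution (Heinrich and Kahn, 2018; Batenkov, Goldman, and Yomdin, 2021). For a jump, which has smoothness $1/2$, our first threshold corresponds to the change of regime at $a=1/2$ in change-point estimation (Neumann, 1997; Boysen, Bruns, and Munk, 2009). The effect of a smooth background on that problem was studied by Goldenshluger, Tsybakov, and Zeevi (2006).

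Section 2 describes the setting. Section 3 determines the best reconstruction at a given index, and Section 4 contains the converse theorems. Section 5 extends them to noisy data and to estimators, and Section 6 quantifies the possible gain over filters. The longer proofs are in Appendix A.

## 2. SETTING AND STABLE METHODS

### 2.1. The Deconvolution Problem

2.1.1. *Assumptions.* Let $Y=X+\varepsilon$ in $\mathbb R^d$, where $X$ and $\varepsilon$ are independent with densities $f$ and $\gamma$, and $\gamma$ is known. Then $Y$ has density $g=Tf:=\gamma*f$. We write $\|\cdot\|$ for the norm of the real space $L^2=L^2(\mathbb R^d)$, and $\mathcal D$ for the set of square-integrable probability densities, with the metric given by $\|\cdot\|_1+\|\cdot\|$. The Fourier transform is $\hat f(\xi)=\int e^{-2i\pi\langle x,\xi\rangle}f(x)\,dx$.

Except in Section 3, we assume one of the two conditions used by HMSV, with $a,\kappa>0$:

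$$|\hat\gamma(\xi)|\asymp(1+|\xi|)^{-a},\qquad \xi\in\mathbb R^d, \tag{P}$$

$$|\hat\gamma(\xi)|^2\asymp\exp(-\kappa|\xi|^a),\qquad \xi\in\mathbb R^d. \tag{E}$$

Here, $\asymp$ means that the ratio lies between two positive constants. The constants $c,C>0$ may change from line to line.

For $K\ge2$, let $N_K:=K^{1/a}$ under (P) and $N_K:=(\ln K)^{1/a}$ under (E). Multiplying $K$ by a constant does not change the order of $N_K$. There is $\lambda\ge1$ such that, for all large $K$,

$$|\hat\gamma(\xi)|\ge\frac1K\ \text{ if }|\xi|\le\frac{N_K}{\lambda},\qquad |\hat\gamma(\xi)|\le\frac1{2K}\ \text{ if }|\xi|\ge\lambda N_K. \tag{1}$$

2.1.2. *Smoothness.* Let $e_f(t):=\int_{|\xi|>t}|\hat f|^2\,d\xi$. For $u>0$, a function $f\in L^2$ belongs to $B^u_{2,\infty}$ if $e_f(t)=O(t^{-2u})$ as $t\to\infty$. The Sobolev norm is given by $\|f\|_{H^u}^2=\int(1+|\xi|)^{2u}|\hat f|^2d\xi$. We set $\tau_hf:=f(\cdot-h)$ and $\Delta_h:=\tau_h-I$.

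If $A$ is a fixed ball or annulus centered at the origin, Taylor's formula and the Riemann–Lebesgue lemma give

$$\int_A|e^{-2i\pi\langle x,y\rangle}-1|^2\,dx\asymp\min(1,|y|)^2,\qquad y\in\mathbb R^d. \tag{2}$$

Averaging over $h$ and using Jensen's inequality, we obtain the classical equivalence

$$\sup_{|h|\le1/t}\|\Delta_h^kf\|^2\asymp\int\min(1,|\xi|/t)^{2k}|\hat f|^2\,d\xi\ \ge\ e_f(t), \tag{3}$$

for $f\in L^2$ and integers $k\ge1$, with constants depending only on $k$ and $d$.

Our examples are the Gaussian scale mixtures $f_{v,\ell}\in\mathcal D$, for $v>0$ and $\ell\ge0$, whose Fourier transform is proportional to $\sum_{j\ge0}2^{-j(v+d/2)}(1+j)^{\ell/2}\exp(-4^{-j}|\xi|^2)$. With $\Lambda(t):=\ln(e+t)$, splitting the sum at $2^j\approx|\xi|$ shows that

$$|\hat f_{v,\ell}(\xi)|^2\asymp(1+|\xi|)^{-2v-d}\Lambda(|\xi|)^\ell,\qquad e_{f_{v,\ell}}(t)\asymp t^{-2v}\Lambda(t)^\ell\quad(t\ge1). \tag{4}$$

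### 2.2. Methods and Maxisets

**Definition 1.** A *method* is a family $R=(R_K)_{K\ge2}$ of maps $R_K:L^2\to L^2$ such that $R_K$ is $K$-Lipschitz. It is *equivariant* if $R_K\tau_h=\tau_hR_K$ for all $h$ and $K$. For $u>0$, its *maxiset* is

$$\mathcal M_u(R):=\{f\in\mathcal D:\ \|R_KTf-f\|=O(N_K^{-u})\text{ as }K\to\infty\}.$$

A filter multiplies $\hat g$ by a function $\Phi$. Its Lipschitz constant is $\|\Phi\|_\infty$, the instability index of HMSV. If $\|\Phi\|_\infty\le K$, then (1) gives $|1-\Phi\hat\gamma|\ge1/2$ for $|\xi|\ge\lambda N_K$, so the squared error is at least $e_f(\lambda N_K)/4$. On the other hand, the spectral cutoff at frequency $N_K/\lambda$ has index at most $K$ and squared error $e_f(N_K/\lambda)$. Hence, the largest maxiset of a filter-type method is $\mathcal D\cap B^u_{2,\infty}$.

**Remark 2.** Mollification minimizes $\|C_\beta g-Tf\|^2+\|f-C_\beta f\|^2$, where $C_\beta$ is convolution with $\beta^{-d}\varphi(\cdot/\beta)$. Suppose that $\varphi$ satisfies Assumption 8 of HMSV with exponent $s$. In particular, $\hat\varphi$ is radial, positive, and decreasing, and $1-\hat\varphi(\xi)\asymp|\xi|^s$ for $|\xi|\le1$.

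Let the minimum be taken over any nonempty closed convex set, and let $w$ be the difference of the minimizers for data $g$ and $g'$. Adding the two variational inequalities gives

$$\|Tw\|^2+\|w-C_\beta w\|^2\le\|g-g'\|\,\|Tw\|,$$

so the left-hand side is at most $\|g-g'\|^2$. Under (P), splitting at $|\xi|=\beta^{-s/(s+a)}$ shows that it is at least $c\beta^{2sa/(s+a)}\|w\|^2$. Under (E), splitting at $|\xi|=1$ shows that it is at least $c\beta^{2s}\|w\|^2$. Thus, mollification with or without constraints is a method, with $K\asymp\beta^{-sa/(s+a)}$ and $K\asymp\beta^{-s}$, respectively.

Theorems 12 and 17 of HMSV state that, without constraints, the error on $B^u_{2,\infty}$ is $O(\beta^{su/(s+a)})$ under (P) if $u<s+a$, and $O(|\ln\beta|^{-u/a})$ under (E) if $s>1/2$. In these cases, the maxiset is $\mathcal D\cap B^u_{2,\infty}$.

### 2.3. Stable Sets

**Definition 3.** Fix $u>0$. A set $\mathcal G\subset\mathcal D$ is *stable* if there is $C$ such that

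$$\|F-F'\|\le K\|T(F-F')\|+CN_K^{-u}\qquad\text{for all }F,F'\in\mathcal G,\ K\ge C. \tag{5}$$

It is *resolvable* if there is $C$ such that $\|F-F'\|\le CN^{-u}$ whenever $F,F'\in\mathcal G$, $N\ge C$, and $\hat F=\hat F'$ on $\{|\xi|\le N\}$.

We will pass from inequalities such as (5) to methods by the following variant of Kirszbraun's theorem. For invariant Lipschitz extensions in general, see Cavagnari, Savaré, and Sodini (2025).

**LEMMA 4 (Extension).** *Let $(g_i,z_i,\epsilon_i)_{i\in\mathcal I}$ be a nonempty family in $L^2\times L^2\times[0,\infty)$ such that*

$$\|z_i-z_j\|^2\le K^2\|g_i-g_j\|^2+\epsilon_i^2+\epsilon_j^2\qquad\text{for all }i,j.$$

*Suppose that the family is invariant under $(g,z,\epsilon)\mapsto(\tau_hg,\tau_hz,\epsilon)$ for all $h$. Then there is an equivariant $K$-Lipschitz map $S:L^2\to L^2$ with $\|Sg_i-z_i\|\le\epsilon_i$ for all $i$.*

**Proof.** Let $(\mathbf e_i)$ be the canonical basis of $\ell^2(\mathcal I)$. The map $(g_i,\epsilon_i\mathbf e_i/K)\mapsto z_i$ is $K$-Lipschitz on a subset of $L^2\oplus\ell^2(\mathcal I)$. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (see Benyamini and Lindenstrauss, 2000, Chap. 1). Restricting the extension to $L^2\oplus\{0\}$ gives a $K$-Lipschitz map with the required error bounds.

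The set of all such maps is convex. Since they are pointwise bounded, it is compact for pointwise weak convergence, by Tychonoff's theorem. The continuous affine transformations $S\mapsto\tau_{-h}S\tau_h$ commute and preserve this set. By the Markov–Kakutani theorem, they have a common fixed point. □

**LEMMA 5.** *Assume (P) or (E), and let $u>0$.*

1. *Every maxiset $\mathcal M_u(R)$ is a countable union of closed stable sets.*
2. *Every stable set is resolvable.*
3. *A translation invariant set is stable if and only if some method has error $O(N_K^{-u})$ uniformly on it. The method can then be chosen equivariant.*

**Proof.** 1. The sets $\{f:\|R_KTf-f\|\le jN_K^{-u}\text{ for all }K\ge j\}$, for integers $j\ge2$, are closed and have union $\mathcal M_u(R)$. They satisfy (5) by the triangle inequality.

2. Choose $K$ with $\lambda N_K=N$. By (1), the first term on the right of (5) is at most $\|F-F'\|/2$.

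3. A uniform error bound implies (5), as in part 1. Conversely, square (5), apply Lemma 4 to the triples $(TF,F,CN_K^{-u})$ with Lipschitz constant $\sqrt2K$, and rescale $K$. For the remaining bounded range of $K$, take $R_K=0$. □

## 3. THE BEST RECONSTRUCTION AT A GIVEN INDEX

Let $E_f(K)$ be the infimum of $\|STf-f\|$ over all equivariant $K$-Lipschitz maps $S:L^2\to L^2$. The map may be designed with full knowledge of $f$. Mollification starts from the decision to aim at a smoothed version of $f$. The next theorem shows that optimality leads to such a target without presupposing it.

Let $\Psi$ be the cone of finite sums $\psi(\xi)=\sum_i\mu_i(1-\cos2\pi\langle h_i,\xi\rangle)$, with $\mu_i\ge0$ and $h_i\in\mathbb R^d$.

**THEOREM 6 (Optimal target object).** *Let $\gamma$ be any probability density, let $f\in\mathcal D$, and let $K>\|f\|/\|Tf\|$. The infimum $E_f(K)$ is attained. There is a symmetric probability measure $\nu$ with finite second moments, depending on $f$, $\gamma$, and $K$, such that every optimal map satisfies $STf=\nu*f$. Moreover,*

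$$E_f(K)^2=\sup_{\psi\in\Psi}\int\Big(\frac{\psi}{1+\psi}-K^2|\hat\gamma|^2\psi\Big)|\hat f|^2\,d\xi. \tag{6}$$

**Remark 7.** If $\psi$ ranges over all nonnegative measurable functions, the supremum in (6) becomes $\int(1-K|\hat\gamma|)_+^2|\hat f|^2d\xi$. This is the smallest squared error of a filter with index at most $K$. The advantage of nonlinearity thus consists exactly in the restriction of $\psi$ to $\Psi$. Elements of $\Psi$ satisfy $\psi(2\xi)\le4\psi(\xi)$, and this growth restriction underlies the threshold $u+a=1$ below.

## 4. CONVERSE THEOREMS

### 4.1. Translates and Finite Mixtures

For an integer $m\ge1$, let $\mathcal F_m(f)$ be the set of convex combinations of at most $m$ translates of $f$. Define

$$\mathcal U_{u,m}:=\Big\{f\in\mathcal D:\ \sup_{F\in\mathcal F_m(f)}\|R_KTF-F\|=O(N_K^{-u})\text{ for some method }R\Big\}.$$

By Lemma 5, $f\in\mathcal U_{u,m}$ if and only if $\mathcal F_m(f)$ is stable. Moreover, $\mathcal U_{u,1}$ is the union of the maxisets of all equivariant methods.

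**THEOREM 8 (Maximal spaces under power-type decay).** *Assume (P), let $u>0$, and put $k:=2m-1$.*

1. *If $u+a<k$, then $\mathcal U_{u,m}=\mathcal D\cap B^u_{2,\infty}$.*
2. *If $u+a>k$, then $\mathcal U_{u,m}=\mathcal D\cap B^{ku/(u+a)}_{2,\infty}$.*
3. *If $u+a=k$, then $\mathcal U_{u,m}\supset\mathcal D\cap B^u_{2,\infty}$, and every $f\in\mathcal U_{u,m}$ satisfies $e_f(t)=O(t^{-2u}(\ln t)^{u/a})$. This bound is attained, since $f_{u,u/a}\in\mathcal U_{u,m}$.*

**THEOREM 9 (Maximal spaces under exponential decay).** *Assume (E). For all $u>0$ and $m\ge1$,*

$$\mathcal U_{u,m}=\{f\in\mathcal D:\ e_f(t)=O((\ln t)^{-2u/a})\}.$$

Without equivariance, no converse theorem can hold at each individual density, since a method may return $f$ whatever the data. For densities outside $\mathcal U_{u,1}$, such exceptions are confined to a null set of positions.

**THEOREM 10 (Almost every translate).** *Assume (P) or (E), and let $u>0$ and $f\in\mathcal D\setminus\mathcal U_{u,1}$. For every method $R$, we have $\tau_hf\notin\mathcal M_u(R)$ for almost every $h$. Under (P) with $u+a<1$, this applies to every $f\in\mathcal D\setminus B^u_{2,\infty}$.*

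**Proof.** Otherwise, Lemma 5 provides a closed stable set $\mathcal G$ such that the closed set $A:=\{h:\tau_hf\in\mathcal G\}$ has positive measure. By Steinhaus' theorem, $A-A$ contains a ball $\{|h|\le\rho\}$. For these $h$ and all large $K$,

$$\|\Delta_hf\|\le K\|\Delta_hg\|+CN_K^{-u}. \tag{7}$$

The function $h\mapsto\|\Delta_hg\|$ is continuous, vanishes only at $0$, and tends to $\sqrt2\|g\|$ at infinity. It is therefore bounded away from zero on $\{|h|\ge\rho\}$, so (7) holds for all $h$ once $K$ is large. Hence, $\mathcal F_1(f)$ is stable, a contradiction. The last statement follows from Theorem 8. □

### 4.2. Smooth Backgrounds

Above the threshold, a method can recognize a known shape from its low frequencies and supply the missing high frequencies. We now ask whether this remains possible when the shape is superimposed on an unknown background, smooth enough for filters to recover it at the required rate.

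Let $\mathcal D^u:=\mathcal D\cap H^u$, with the complete metric given by $\|\cdot\|_1+\|\cdot\|_{H^u}$. A set is *meager* if it is a countable union of nowhere dense sets, and a property is *generic* if it holds outside a meager set. In a complete metric space, a generic property holds on a dense set.

**THEOREM 11 (Generic backgrounds).** *Assume (P) or (E).*

1. *Let $0<u\le1$ and $f\in\mathcal D\setminus B^u_{2,\infty}$. For every method $R$, the set of pairs $(h,q)\in\mathbb R^d\times\mathcal D^u$ such that $\frac12(\tau_hf+q)\in\mathcal M_u(R)$ is meager.*
2. *Let $u>1$. There exist $f\in\mathcal D\setminus B^u_{2,\infty}$ and an equivariant method $R$ such that $\frac12(\tau_hf+q)\in\mathcal M_u(R)$ for all $(h,q)\in\mathbb R^d\times\mathcal D^u$.*

This threshold does not depend on the degree of ill-posedness. In contrast to Theorem 8, the converse statement also holds at the threshold itself.

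### 4.3. General Mixtures and the Existence of a Best Method

Let $\mathcal P$ be the set of all probability densities, with the complete $L^1$ metric. From now on, $\chi$ is a real even Schwartz function such that $0\le\hat\chi\le1$, $\hat\chi=1$ on $\{|\xi|\le1\}$, and $\hat\chi=0$ on $\{|\xi|\ge2\}$. We set $\chi_N:=N^d\chi(N\cdot)$.

**THEOREM 12 (Generic mixtures).** *Assume (P) or (E). Let $u>0$, $b\in(0,1]$, and $f\in\mathcal D\setminus B^u_{2,\infty}$. For every method $R$, the set of $p\in\mathcal P$ such that $(1-b)f+b\,p*f\in\mathcal M_u(R)$ is meager.*

**Proof.** Otherwise, by Lemma 5, a closed resolvable set $\mathcal G$ contains $(1-b)f+b\,p*f$ for all $p$ in a neighborhood of some $p_0$. For a small $\eta>0$, it therefore contains

$$F_p:=(1-b)f+b\big((1-\eta)p_0+\eta p\big)*f$$

for every $p\in\mathcal P$. The same holds for every probability measure $p$, as one sees by convolving $p$ with an approximate identity and using that $\mathcal G$ is closed.

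Let $A:=\int\chi_+=1+\int\chi_-$, and take $p=(\delta_0+(\chi_N)_-)/A$ and $p'=(\chi_N)_+/A$. Then

$$F_p-F_{p'}=\frac{b\eta}{A}(f-\chi_N*f),$$

whose Fourier transform vanishes for $|\xi|\le N$. Resolvability gives $e_f(2N)\le\|f-\chi_N*f\|^2\le CN^{-2u}$ for large $N$, a contradiction. □

**COROLLARY 13 (Existence of a best method).** *Assume (P) or (E), and let $u>0$. There is an equivariant method whose maxiset contains that of every equivariant method if and only if (P) holds and $u+a<1$. In that case, the spectral cutoff is such a method, and so is unconstrained mollification under the conditions of Remark 2.*

**Proof.** Sufficiency follows from Theorem 8 and Section 2.2. In all other cases, Theorems 8 and 9 and the examples (4) provide $f\in\mathcal U_{u,1}\setminus B^u_{2,\infty}$. For $p\in\mathcal P$, the density $F=\frac34f+\frac14p*f$ satisfies $\frac12|\hat f|\le|\hat F|\le|\hat f|$. Therefore,

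$$\|\Delta_hF\|\le\|\Delta_hf\|\le2K\|T\Delta_hF\|+CN_K^{-u}$$

for all $h$ and all large $K$, so $F\in\mathcal U_{u,1}$. Each of these densities lies in the maxiset of some equivariant method. By Theorem 12, no single maxiset contains them all. □

## 5. NOISY DATA AND ESTIMATION

The proof of Theorem 10 uses only that the maxiset is a countable union of closed stable sets. For Theorems 11(1) and 12, closed resolvable sets suffice. This allows us to treat three further situations.

An estimator $f_n$ is a measurable $L^2$-valued function of an i.i.d. sample $Y_1,\dots,Y_n$. We write $\mathrm E_f$ for expectation when the sample has density $Tf$.

**THEOREM 14.** *Let $u>0$, and define $\mathcal M\subset\mathcal D$ in one of the following ways.*

1. *Assume (P). Let $S_\delta:L^2\to L^2$, $\delta>0$, be arbitrary maps, and let $\mathcal M$ be the set of $f$ with*
$$\sup_{\|g'-Tf\|<\delta}\|S_\delta g'-f\|=O(\delta^{u/(u+a)})\qquad\text{as }\delta\downarrow0.$$
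2. *Assume (P). Let $f_n$ be estimators such that, whenever both expectations exist,*
$$\|\mathrm E_Ff_n-\mathrm E_{F'}f_n\|\le Cn^{a/(2u+2a+d)}\|T(F-F')\|,\qquad F,F'\in\mathcal D. \tag{8}$$
*Let $\mathcal M$ be the set of $f$ with $\mathrm E_f\|f_n-f\|^2=O(n^{-2u/(2u+2a+d)})$.*
3. *Assume (E) and $\int|x|^\alpha\gamma(x)\,dx<\infty$ for some $\alpha>0$. Let $f_n$ be arbitrary estimators, and let $\mathcal M$ be the set of $f$ with $\mathrm E_f\|f_n-f\|^2=O((\ln n)^{-2u/a})$.*

*Then Theorems 11(1) and 12 hold with $\mathcal M$ in place of $\mathcal M_u(R)$. In the first two cases, so does Theorem 10.*

**Proof.** 1. Put $\theta:=u/(u+a)$. Let $\mathcal G_j$ consist of those $f$ with $\|f\|\le j$ for which the supremum is at most $j\delta^\theta$ for all $\delta\le1/j$. These sets are closed, and their union is $\mathcal M$.

Let $w=F-F'\ne0$ with $F,F'\in\mathcal G_j$. If $\delta:=\|Tw\|\le1/j$, evaluating $S_\delta$ at $T(F+F')/2$ and using Young's inequality gives

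$$\|w\|\le2j\|Tw\|^\theta\le K\|Tw\|+CK^{-u/a}.$$

Otherwise, $\|w\|\le2j^2\|Tw\|$. Hence, $\mathcal G_j$ is stable.

In the other two cases, let $\mathcal G_j$ be the set on which the risk is at most $j$ times the stated rate for all $n\ge j$, where $j\ge2$. These sets are closed by Fatou's lemma, and their union is $\mathcal M$.

2. Given a large $K$, take the largest $n$ for which the factor in (8) is at most $K$. By Jensen's inequality, the bias on $\mathcal G_j$ is at most $CK^{-u/a}$. Together with (8), this gives (5).

3. Let $\gamma^{(N)}:=\gamma-\chi_{N/2}*\gamma$ for $N\ge1$. By (E), $\|\gamma^{(N)}\|\le Ce^{-cN^a}$. Moreover, $\int|x|^\alpha|\gamma^{(N)}|\,dx\le C$ uniformly in $N$. For every $\rho>0$, therefore,

$$\|\gamma^{(N)}\|_1\le C\rho^{d/2}e^{-cN^a}+C\rho^{-\alpha}.$$

Balancing the two terms gives $\|\gamma^{(N)}\|_1\le C_1e^{-c_1N^a}$.

Now let $F,F'\in\mathcal G_j$, and suppose that the Fourier transform of $w=F-F'$ vanishes for $|\xi|\le N$. Then $Tw=\gamma^{(N)}*w$, so $\|Tw\|_1\le2C_1e^{-c_1N^a}$. For $n=\lfloor e^{c_1N^a}/(2C_1)\rfloor$, the two laws of the sample are at total variation distance at most $1/2$. Consequently, for large $N$,

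$$\tfrac12\|w\|\le\mathrm E_F\|f_n-F\|+\mathrm E_{F'}\|f_n-F'\|\le C(\ln n)^{-u/a}\le CN^{-u}.$$

Thus, $\mathcal G_j$ is resolvable. □

The first case covers discontinuous procedures and arbitrary a posteriori parameter choices. In the second, condition (8) holds for every filter estimator whose index is $O(n^{a/(2u+2a+d)})$. By Remark 2, this includes the optimally tuned mollification estimator in Theorem 16 of HMSV. The third case covers Gaussian and Cauchy errors.

## 6. COMPARISON WITH FILTERS

When the spectrum of $f$ decays regularly, methods can be compared at every large value of the index.

**PROPOSITION 15.** *Assume (P), and let $f\in\mathcal D$ satisfy $e_f(t)\asymp t^{-2v}$ for $t\ge1$, where $0<v<1$. For large $K$, the best filter with index at most $K$ has error of order $K^{-v/a}$, and*

$$\begin{aligned}
E_f(K)&\asymp K^{-v/a}&&\text{if }v+a<1,\\
E_f(K)&\ge c\,(K\sqrt{\ln K})^{-v/a}&&\text{if }v+a=1,\\
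E_f(K)&\asymp K^{-v/(1-v)}&&\text{if }v+a>1.
\end{aligned}$$

**Proof.** The statement on filters, and hence the first upper bound, follows from Section 2.2. The last upper bound is Theorem 8(2) with $m=1$ and $u=av/(1-v)$.

For the lower bounds, equivariance gives $2E_f(K)\ge\|\Delta_hf\|-K\|\Delta_hg\|$ for all $h$. By (3), for each $t\ge2$ there is $|h|\le1/t$ with $\|\Delta_hf\|\ge ct^{-v}$. Applying (3) to $g$ and summing over dyadic shells bounds $\|\Delta_hg\|$ by $Ct^{-v-a}$, $Ct^{-1}\sqrt{\ln t}$, and $Ct^{-1}$ in the three cases. It remains to choose $t$ as a large multiple of $K^{1/a}$, $(K\sqrt{\ln K})^{1/a}$, and $K^{1/(1-v)}$, respectively. □

For example, the exponential density has $v=1/2$. Equivariant nonlinear methods can improve its exponent if and only if $a>1/2$.

**Remark 16.** The lower bounds use only that translations act isometrically on the data, together with the bound on $\|T\Delta_hf\|$. They therefore apply to the planar Radon transform, for which $\|Tw\|^2$ is a constant times $\int|\xi|^{-1}|\hat w|^2d\xi$, so that $a=1/2$. A density with $e_f(t)\asymp1/t$, such as the uniform density on a disc, falls in the critical case. Filtered backprojection with index $K$ recovers it with error $O(1/K)$. No translation equivariant reconstruction with Lipschitz constant $K$, however it is designed or trained, can improve on this by more than a factor of order $\sqrt{\ln K}$.

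## 7. CONCLUSION

We have determined when Besov–Nikolskiĭ smoothness is necessary for stable deconvolution in $L^2$, independently of the method. Under power-type decay with $u+a<1$, filters already have the largest maxiset of all equivariant methods. Outside this range, nonlinear methods can do better on particular densities, but no equivariant method has a largest maxiset. The gain is lost under generic Sobolev backgrounds if $u\le1$, and under generic location mixtures for every $u$.

Two limitations remain. At $u+a=2m-1$, we obtain a sharp bound on the maximal set but no description of it as a function space. For estimators under power-type decay, our results require the stability condition (8).

## APPENDIX A. Proofs of the Results in Sections 3, 4.1, and 4.2

**Proof of Theorem 6.** Let $g=Tf$, and consider the closed convex set

$$Z:=\{z\in L^2:\ \|\Delta_hz\|\le K\|\Delta_hg\|\text{ for all }h\}.$$

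If $S$ is equivariant and $K$-Lipschitz, then $Sg\in Z$. Conversely, each $z\in Z$ is such a value, by Lemma 4 applied to the triples $(\tau_hg,\tau_hz,0)$. Hence, the infimum is attained, and every optimal map sends $g$ to the projection $z^*$ of $f$ onto $Z$.

Let $(h_i)$ be a dense sequence in $\mathbb R^d\setminus\{0\}$. Let $Z_n$ be defined by the constraints for $h_1,\dots,h_n$, and let $z_n$ be the projection of $f$ onto $Z_n$. The sets $Z_n$ decrease to $Z$, and

$$\|z_{n'}-z_n\|^2\le\|z_{n'}-f\|^2-\|z_n-f\|^2\qquad\text{for }n'\ge n.$$

It follows that $z_n\to z^*$.

For $\psi=\sum_i\mu_i(1-\cos2\pi\langle h_i,\cdot\rangle)\in\Psi$, the Lagrangian with multipliers $\mu_i/2$ for the squared constraints is

$$\int\big(|\hat z-\hat f|^2+\psi|\hat z|^2-K^2\psi|\hat g|^2\big)\,d\xi.$$

Its unique minimizer is $\hat z=\hat f/(1+\psi)$, and its minimum is the integral $J(\psi)$ in (6). Evaluating it at $z^*$ shows that $J(\psi)\le E_f(K)^2$, and this argument applies to every $\psi\in\Psi$.

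The point $z=0$ satisfies the constraints of $Z_n$ strictly. The Kuhn–Tucker theorem thus provides multipliers, and a corresponding $\psi_n\in\Psi$, such that

$$\hat z_n=\frac{\hat f}{1+\psi_n},\qquad J(\psi_n)=\|z_n-f\|^2,$$

and $\mu_i=0$ for every inactive constraint. Letting $n\to\infty$ proves (6).

The function $e^{-t\psi_n}$ is the Fourier transform of a symmetric compound Poisson law with second moment $t\sum_i\mu_i|h_i|^2$. Therefore,

$$\frac1{1+\psi_n}=\int_0^\infty e^{-t}e^{-t\psi_n}\,dt$$

is the Fourier transform of a symmetric probability measure $\nu_n$ with second moment $\sum_i\mu_i|h_i|^2$.

We bound this moment uniformly in $n$. Since $K\|g\|>\|f\|$, there is $H$ such that $\|\Delta_hf\|<K\|\Delta_hg\|$ for $|h|>H$. As $|\hat z_n|\le|\hat f|$, the corresponding constraints are inactive. For $|h|\le H$, we have $\|\Delta_hg\|\ge c|h|$, because $|\hat g|\ge1/2$ near the origin. Finally, $J(\psi_n)\ge0$ gives

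$$\frac{K^2}{2}\sum_i\mu_i\|\Delta_{h_i}g\|^2=K^2\int\psi_n|\hat g|^2\,d\xi\le\|f\|^2.$$

The second moments are thus bounded. A subsequence of $(\nu_n)$ converges weakly to a symmetric probability measure $\nu$ with finite second moments, and $\hat z^*=\hat\nu\hat f$ by dominated convergence. □

The next lemma is a version of Turán's inequality for exponential sums (Turán, 1984; Nazarov, 1994). We include a proof of the form that we need.

**LEMMA A.1.** *Let $k\ge1$ and $P(\xi)=\sum_{l=0}^kc_le^{-2i\pi\langle x_l,\xi\rangle}$, with $c_l\in\mathbb C$ and $x_l\in\mathbb R^d$. There is $C$, depending only on $k$ and $d$, such that for all $\xi$ and all $\rho>0$,*

$$|P(\xi)|^2\le C(1+|\xi|/\rho)^{2k}\rho^{-d}\int_{|\eta|\le\rho}|P(\eta)|^2\,d\eta.$$

**Proof.** Let $M:=\lceil4k(1+|\xi|/\rho)\rceil$, fix $|\eta|\le\rho/2$, and put $z_l:=e^{-2i\pi\langle x_l,\xi-\eta\rangle/M}$. The divided difference of $z^M$ at $z_0,\dots,z_j$ is the sum of the $\binom Mj$ monomials of degree $M-j$ in these points. By Newton's interpolation formula, there are thus coefficients $b_j$ with

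$$z_l^M=\sum_{j=0}^kb_jz_l^j\quad(0\le l\le k),\qquad\sum_j|b_j|\le\sum_{j=0}^k2^j\binom Mj\le CM^k.$$

It follows that

$$|P(\xi)|^2\le CM^{2k}\sum_{j=0}^k\big|P\big((1-j/M)\eta+j\xi/M\big)\big|^2.$$

The arguments on the right have norm at most $\rho$, and their Jacobians with respect to $\eta$ are at least $(3/4)^d$. Averaging over $|\eta|\le\rho/2$ completes the proof. □

**Proof of Theorem 8.** Put $\theta:=u/(u+a)$ and $\sigma:=\min(u,k\theta)$.

*Necessity.* Let $\mathcal F_m(f)$ be stable. Since $k+1=2m$, separating the odd and even terms of the binomial expansion gives $\Delta_h^kf=2^{k-1}(F-F')$ with $F,F'\in\mathcal F_m(f)$. For small $h\ne0$, we may take $K=\|\Delta_h^kg\|^{\theta-1}$ in (5). This yields

$$\|\Delta_h^kf\|\le C\|\Delta_h^kg\|^\theta. \tag{A.1}$$

Set $c_j:=4^{j\sigma}e_f(2^j)$ for $j\ge0$. Splitting the integral in (3) into dyadic shells and using (P), we obtain

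$$\sup_{|h|\le2^{-J}}\|\Delta_h^kg\|^2\le C4^{-Jk}\Big(1+\sum_{j=0}^J4^{j(k-a-\sigma)}c_j\Big).$$

Together with (3) and (A.1), this gives

$$c_J\le C4^{J(\sigma-k\theta)}\Big(1+\sum_{j=0}^J4^{j(k-a-\sigma)}c_j\Big)^\theta \tag{A.2}$$

for large $J$, and for all $J$ after enlarging $C$. Let $M_J:=\max_{j\le J}c_j$.

If $u+a<k$, then $\sigma=u$, and the bracket in (A.2) is at most $C4^{J(k-a-u)}(1+M_J)$. The powers of $4^J$ cancel, because $(u+a)\theta=u$. If $u+a>k$, then $\sigma=k\theta$ and

$$k-a-\sigma=a\Big(\frac{k}{u+a}-1\Big)<0,$$

so the bracket is at most $C(1+M_J)$. In both cases, $M_J\le C(1+M_J)^\theta$. Since $\theta<1$, the sequence $(M_J)$ is bounded, and $f\in B^\sigma_{2,\infty}$.

If $u+a=k$, then $\sigma=u=k\theta$. With $S_J:=1+\sum_{j\le J}c_j$, inequality (A.2) reads $c_J\le CS_J^\theta$. Summation gives $S_J\le C(J+1)S_J^\theta$. Hence,

$$c_J\le C(J+1)^{\theta/(1-\theta)}=C(J+1)^{u/a},$$

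which is the bound in part 3.

*Sufficiency in parts 1 and 2.* Every $F\in\mathcal F_m(f)$ satisfies $e_F\le e_f$. The spectral cutoff therefore shows that $\mathcal D\cap B^u_{2,\infty}\subset\mathcal U_{u,m}$ in all cases.

Next, let $w=F-F'$ with $F,F'\in\mathcal F_m(f)$. Then $\hat w=P\hat f$, where $P$ is an exponential sum with at most $k+1$ terms and $|P|\le2$. Apply Lemma A.1 on a fixed ball on which $|\hat g|\ge1/2$. This gives $|P(\xi)|\le C(1+|\xi|)^k\|Tw\|$. For all $t\ge1$, therefore,

$$\|w\|^2\le C\|Tw\|^2\int_{|\xi|\le t}(1+|\xi|)^{2k}|\hat f|^2\,d\xi+4e_f(t). \tag{A.3}$$

If $f\in B^{k\theta}_{2,\infty}$, the right-hand side is at most $Ct^{2k(1-\theta)}\|Tw\|^2+Ct^{-2k\theta}$. Choose $t$ such that the coefficient of $\|Tw\|^2$ equals $K^2$. Since $\theta/(1-\theta)=u/a$, we obtain (5). This proves part 2.

*The example in part 3.* Let $u+a=k$, $r:=u/a$, and $f=f_{u,r}$. By (4) and (P),

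$$|\hat g(\eta)|^2\ge c\int_{\max(1,|\eta|)}^\infty\rho^{-2k-d}\Lambda(\rho)^r\,\frac{d\rho}{\rho}.$$

With $w$ and $P$ as above, Fubini's theorem and Lemma A.1 give, for each $\xi$,

$$\begin{aligned}
\|Tw\|^2&\ge c\int_1^{2+|\xi|}\rho^{-2k-d}\Lambda(\rho)^r\int_{|\eta|\le\rho}|P(\eta)|^2\,d\eta\,\frac{d\rho}{\rho}\\
&\ge c\,|P(\xi)|^2\int_1^{2+|\xi|}(\rho+|\xi|)^{-2k}\Lambda(\rho)^r\,\frac{d\rho}{\rho}\\
&\ge c\,|P(\xi)|^2(1+|\xi|)^{-2k}\Lambda(|\xi|)^{r+1}.
\end{aligned}$$

We use this bound for $|\xi|\le t$, and $|P|\le2$ for $|\xi|>t$. By (4),

$$\|w\|^2\le C\frac{t^{2a}}{\Lambda(t)}\|Tw\|^2+C\Big(\frac{t^{2a}}{\Lambda(t)}\Big)^{-r}.$$

Again, choose $t$ such that the coefficient of $\|Tw\|^2$ equals $K^2$. This gives (5), so $f\in\mathcal U_{u,m}$. □

**Proof of Theorem 9.** Under (E), $\|\Delta_hg\|\le C|h|$. If $f\in\mathcal U_{u,m}$, then (7) holds for all $h$ and all large $K$. Taking $K=t^{1/2}$ and using (3), we obtain

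$$e_f(t)^{1/2}\le Ct^{-1/2}+C(\ln t)^{-u/a}.$$

Conversely, the proof of (A.3) did not use (P). If $e_f(t)=O((\ln t)^{-2u/a})$, it gives

$$\|w\|^2\le Ct^{2k}\|Tw\|^2+C(\ln t)^{-2u/a}$$

for all differences $w$ of elements of $\mathcal F_m(f)$. The choice $Ct^{2k}=K^2$ yields (5). □

**Proof of Theorem 11.** *Part 1.* Suppose that the set is not meager. By Lemma 5, a closed resolvable set $\mathcal G$ contains $\frac12(\tau_hf+q)$ for all $(h,q)$ in a neighborhood of some $(h_0,q_0)$. After translating $f$, we may assume that $h_0=0$. We will show that $f\in B^u_{2,\infty}$.

*Step 1: the background absorbs small perturbations.* Let $w\in L^1\cap H^u$ satisfy $\int w=0$. We have $|w_\pm|\le|w|$ and $|\Delta_hw_\pm|\le|\Delta_hw|$. For $u\le1$, the space $H^u$ is characterized by first differences, so $\|w_\pm\|_{H^u}\le C\|w\|_{H^u}$. If $\|w\|_1+\|w\|_{H^u}$ is small, then

$$q^\pm:=\big(1-\tfrac12\|w\|_1\big)q_0+w_\pm$$

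are elements of $\mathcal D^u$ close to $q_0$. For small $h$, the densities $\frac12(\tau_hf+q^-)$ and $\frac12(f+q^+)$ therefore belong to $\mathcal G$. Their difference is $\frac12(\Delta_hf-w)$.

*Step 2: a bound on the high frequencies.* Define

$$V(N):=N^{2u}\int\min(1,|\xi|/N)^{2+2u}|\hat f|^2\,d\xi,$$

and take $w=\chi_N*\Delta_hf$ with $N\ge1$. Then $\int w=0$ and $\|w\|_1\le\|\Delta_h\chi_N\|_1\le CN|h|$. Moreover,

$$\|w\|_{H^u}^2\le C|h|^2\int_{|\xi|\le2N}|\xi|^2(1+|\xi|)^{2u}|\hat f|^2\,d\xi\le CN^2|h|^2\big(1+V(N)\big).$$

Suppose that $V(N)\le L^2$ for some $L\ge2$. In what follows, no constant depends on $N$ or $L$. Step 1 applies for all $|h|\le c/(NL)$. The Fourier transform of $\Delta_hf-w$ vanishes for $|\xi|\le N$. By resolvability, there is thus $N_0\ge1$, independent of $L$, such that $\|\Delta_hf-w\|\le CN^{-u}$ for these $h$ whenever $N\ge N_0$.

Since $\hat w=0$ for $|\xi|>2N$, we can apply (3) to the part of $f$ with frequencies $|\xi|>2N$. This gives

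$$N^{2u}\int_{|\xi|>2N}\min(L,|\xi|/N)^2|\hat f|^2\,d\xi\le CL^2. \tag{A.4}$$

*Step 3: averaging over scales.* By Fubini's theorem,

$$\int_1^LV(Nt)\,\frac{dt}{t}=N^{2u}\int W(|\xi|/N)|\hat f|^2\,d\xi,\qquad W(x):=\int_1^Lt^{2u}\min(1,x/t)^{2+2u}\,\frac{dt}{t}.$$

For $x\le2$, we have $W(x)\le x^{2+2u}/2\le8\min(1,x)^{2+2u}$. These frequencies contribute at most $8V(N)\le8L^2$. For $x>2$, splitting the integral at $\min(L,x)$ gives

$$W(x)\le C\min(L,x)^{2u}\le C\min(L,x)^2,$$

because $u\le1$. By (A.4), we conclude that

$$N\ge N_0\ \text{ and }\ V(N)\le L^2\quad\Longrightarrow\quad\int_1^LV(Nt)\,\frac{dt}{t}\le C_0L^2, \tag{A.5}$$

with $C_0$ independent of $N$ and $L$.

Now fix $L$ so large that $V(N_0)\le L^2$ and $\ln(L/2)>C_0$. Whenever the premise of (A.5) holds, there must be $t\in[2,L]$ with $V(Nt)\le L^2$. Starting from $N_0$, we obtain a sequence $(t_i)$ with $2\le t_{i+1}/t_i\le L$ and

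$$e_f(t_i)\le t_i^{-2u}V(t_i)\le L^2t_i^{-2u}.$$

Since $e_f$ is nonincreasing, $f\in B^u_{2,\infty}$. This is a contradiction.

*Part 2.* Choose $1<v<u$ and $f=f_{v,0}$, so that $f\notin B^u_{2,\infty}$. By (2) and (4), uniformly in $h$ and $N\ge1$,

$$\int_{N<|\xi|\le2N}|\widehat{\Delta_hf}|^2\,d\xi\asymp N^{-2v}\min(1,N|h|)^2.$$

Replacing $N$ by $2^jN$ multiplies the right-hand side by at most $4^{j(1-v)}$. Since $v>1$, summation over $j\ge0$ gives

$$e_{\Delta_hf}(N)\le C\int_{N<|\xi|\le2N}|\widehat{\Delta_hf}|^2\,d\xi. \tag{A.6}$$

Let $F=\frac12(\tau_hf+q)$ and $F'=\frac12(\tau_{h'}f+q')$, and put $w=F-F'$. We apply (A.6) to $\tau_hf-\tau_{h'}f=2w-(q-q')$ and obtain

$$\|w\|^2\le C\int_{|\xi|\le2N}|\hat w|^2\,d\xi+Ce_{q-q'}(N).$$

With $2N=N_K/\lambda$, it follows from (1) that

$$\|F-F'\|^2\le CK^2\|T(F-F')\|^2+CN_K^{-2u}\big(\|q\|_{H^u}^2+\|q'\|_{H^u}^2\big).$$

Lemma 4 applies to the translation invariant family of triples $(TF,F,\sqrt C\,N_K^{-u}\|q\|_{H^u})$, indexed by $(h,q)$. After rescaling $K$, it yields an equivariant method whose maxiset contains every such $F$. □
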